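# Additional layers improve every power rate of approximation by bounded-depth networks with polynomially bounded weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of additional hidden layers on rates of approximation is studied without assumptions on the functions to be approximated. Consider any network with $d$ inputs, $D$ hidden layers, $P$ polynomially bounded weights and a standard activation function (continuous piecewise polynomial, logistic or hyperbolic tangent). It is shown that this network can be replaced, within a polynomially small mean-square error, by one with $L$ hidden layers and only $P/L^{c}$ weights, whenever $\mathrm{polylog}\,P\le L\le P/d$. The exponent $c>0$ depends only on $D$ and the activation function. The new network has unrestricted real weights and uses rectifiers or any Lipschitz sigmoidal. Consequently, a rate $O(P^{-\alpha})$ achieved by such bounded-depth networks on any set of functions improves to $O(W^{-\alpha(1+c)})$ for deep networks with $W$ weights.

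## 1 Introduction

A rate of approximation tells how large a network must be to reach a prescribed accuracy. For one hidden layer with $n$ units, Maurey (see Pisier [18]), Jones [11] and Barron [1] obtained the rate $O(n^{-1/2})$ on the convex hull of the functions computable by the units, for any number $d$ of variables. Makovoz [16] showed, for a class of Lipschitz sigmoidal perceptrons, that convex combinations cannot reach an exponent above $\frac12+\frac1d$. Kůrková and Sanguineti [13] extended this limitation to more general variable bases, and Siegel and Xu [21] found the exact exponent $\frac12+\frac1{2d}$ for half-spaces and bounded coefficients. The paper [13] ends with the suggestion that further hidden layers might give better rates.

Two kinds of results support this suggestion. The first exhibits specially constructed functions that are much cheaper to compute with more layers (Eldan and Shamir [8], Telgarsky [22], Safran [19]). The second concerns particular smoothness classes. Yarotsky [27], Lu et al. [14] and Siegel [20] doubled the classical exponents on such classes by storing tables of coefficients in the digits of a few weights. Ma and Yang [15] ask whether there is a similar effect for spectral Barron functions. Circuit complexity has counterparts of both kinds (DasGupta and Schnitger [7], Turán and Vatan [23]).

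These results leave open whether some functions are best served by a small number of layers. Storing the weights of a given network in a table does not settle the question. A sparse network with $P$ weights can have a number of units proportional to $P$, and each of them would still have to be evaluated. The recent compression theorem of Wang, Wang and Ziyin [25] concerns one fixed network and is not uniform along a sequence of approximants.

In this paper, we show that depth helps for every function. Take any network with $D$ hidden layers, $P$ polynomially bounded weights and a standard activation function. For $\mathrm{polylog}\,P\le L\le P/d$, we approximate it within a polynomially small mean-square error by a network with $L$ hidden layers and $P/L^c$ unrestricted real weights (Theorem 5.1). No assumption is made on the connections of the given network, and $c$ does not depend on $d$. Hence every power rate attained by such networks, on a set of functions or on a single function, can be improved by a fixed factor in the exponent (Corollary 5.2). For piecewise linear units, the saving cannot in general exceed $O(L\log P)$ (Proposition 5.5), so a polynomial dependence on $L$ is the right form of the result. Our exponent, $c=2^{-O(D^2)}$, is small, and we do not claim that it is optimal.

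The proof evaluates explicitly only the few units with many incoming edges. The other units are expanded into Boolean formulas. Many of these formulas are evaluated at once, in the residues of the same integers modulo different primes, and their individual values are never extracted.

Several ingredients are borrowed. Digit extraction is due to Bartlett, Maiorov and Meir [3], and the emulation of other gates by sigmoidals follows Koiran and Sontag [12]. Packing many values into one ring element and combining this with permutation networks is a technique from cryptography [6, 9]. Turning a formula into a series-parallel linear computation goes back to Valiant [24]. Separating gates by the number of their inputs is familiar from lower bounds for threshold circuits [10].

## 2 Approximation by multilayer networks

A *network with $L$ hidden layers* is a directed graph whose nodes are divided into layers $0,\dots,L+1$. Every edge leads from a lower layer to a higher one, not necessarily the next. Layer $0$ consists of $d$ inputs and layer $L+1$ of one output. Each edge carries a weight and each non-input node a bias; both are counted as weights. A hidden unit applies an activation function to its bias plus the weighted sum of its predecessors. The output returns this sum itself. The *fan-in* of a node is the number of its predecessors.

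Let $\Omega=[0,1]^d$. By $N_\psi(W,L)$ we denote the set of functions on $\Omega$ computable with activation function $\psi$, at most $W$ weights and at most $L$ hidden layers. Such networks have fewer than $W$ hidden units. We write $N_\psi(W,L;M)$ when all weights are at most $M$ in absolute value. The *deviation* of a set $Y$ from a set $N$ in a normed space is
$$\delta(Y,N)=\sup_{f\in Y}\inf_{g\in N}\|f-g\|.$$
All logarithms are binary.

The *rectifier* is $\rho(t)=\max(t,0)$. Since $t=\rho(t)-\rho(-t)$, a $\rho$-network may also use linear units, maxima of pairs and minima of pairs, at the cost of constant factors. Parts of a network may have several outputs. A *sigmoidal* is a function $\psi:\mathbb R\to[0,1]$ with limits $0$ at $-\infty$ and $1$ at $+\infty$.

Boolean circuits below have gates with at most two inputs. Recall that a sum of $k$ integers with $r$ digits can be computed in depth $O(\log(kr))$, and a product or comparison of two such integers in depth $O(\log r)$ [26]. A product of $r$ integers with $r$ digits can also be computed in depth $O(\log r)$ [4].

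We call $\sigma:\mathbb R\to\mathbb R$ *digitizable* if there is $\kappa$ with the following two properties.

(a) For all $t,t'$, we have $|\sigma(t)-\sigma(t')|\le\kappa(1+|t|+|t'|)^\kappa|t-t'|$.

(b) For each $r\ge2$ there is a Boolean circuit of depth at most $\kappa\log r$ that, given a multiple $t$ of $2^{-r}$ with $|t|\le2^r$, computes a multiple of $2^{-r}$ within $2^{-r}$ of $\sigma(t)$.

By the facts just recalled, continuous piecewise polynomial functions with finitely many pieces are digitizable. So are the logistic function and the hyperbolic tangent. Indeed, for $|t|>r+3$ they can be replaced by their limits. On each of the remaining $O(r)$ unit intervals they can be replaced by a Taylor polynomial of degree $O(r)$, because they are bounded and analytic in the strip $|\mathrm{Im}\,t|\le1$.

The first lemma is the digit extraction of [3].

**Lemma 2.1** *Let $r\ge1$ and $0<\eta<1$. There is a $\rho$-network with $O(r)$ weights and layers that maps each $y\in[0,2^r)$ with fractional part at most $1-\eta$ to this fractional part and to the binary digits of $\lfloor y\rfloor$. For each integer $q\ge2$, a $\rho$-network of the same size computes $y\bmod q$ for all integers $0\le y<2^r$.*

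**Proof.** The function $h(t)=(\rho(t+\eta)-\rho(t))/\eta$ equals $1$ for $t\ge0$ and $0$ for $t\le-\eta$. Put $y_r=y$, and for $k=r-1,\dots,0$ put
$$z_k=h(y_{k+1}-2^k),\qquad y_k=y_{k+1}-2^kz_k.$$
By induction, all $y_k$ have the same fractional part as $y$, so no argument of $h$ lies in $(-\eta,0)$. Thus the $z_k$ are the digits and $y_0$ is the fractional part. For the last statement, apply this to $y/q$ with $\eta=1/q$ and multiply the fractional part by $q$. □

The second lemma allows us to carry out all constructions with rectifiers.

**Lemma 2.2** *If $\psi$ is a Lipschitz sigmoidal, then every function in $N_\rho(W,L)$ is a uniform limit of functions in $N_\psi(5W,2L)$.*

**Proof.** Since $\psi$ is Lipschitz and not constant, it has a derivative $\beta=\psi'(t_0)\ne0$ at some point. Consider
$$\tilde\rho(u)=\frac{\psi\big(t_0+K(\psi(Au)-1)+hu\big)-\psi\big(t_0+K(\psi(Au)-1)\big)}{\beta h}.$$
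For all values of the parameters, $|\tilde\rho(u)|\le \mathrm{Lip}(\psi)|u|/|\beta|$. So $\tilde\rho$ is close to $\rho$ on $[-\eta,\eta]$ when $\eta$ is small.

Fix $U>\eta$. As $A\to\infty$, the function $\tilde\rho$ converges uniformly to
$$\frac{\psi(t_0+hu)-\psi(t_0)}{\beta h}\ \text{ on }[\eta,U],\qquad \frac{\psi(t_0-K+hu)-\psi(t_0-K)}{\beta h}\ \text{ on }[-U,-\eta].$$
Choosing $h$ small, then $K$ large, and then $A$ large makes $\tilde\rho$ arbitrarily close to $\rho$ on $[-U,U]$.

Replace each rectifier by these three units. Each edge becomes at most four edges, and each bias becomes at most three biases and two edges. Uniform convergence follows by induction over the layers. □

## 3 Simultaneous evaluation of formulas

Let $q_1,\dots,q_m$ be distinct primes with product $Q$. We regard a nonnegative integer as a *register* with $m$ *lanes*, the $j$-th lane holding its residue modulo $q_j$. By the Chinese remainder theorem, any contents of the lanes can be realized by an integer in $[0,Q)$.

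Although different lanes cannot exchange data, each can have its own wiring.

**Lemma 3.1** *Let $\nu=2^k\ge2$ and let $\pi_1,\dots,\pi_m$ be permutations of $\{1,\dots,\nu\}$. There is a network of linear units, with $O(\nu k)$ weights and $O(k)$ layers, that maps each vector $y$ of $\nu$ nonnegative integers to a vector $y'$ of nonnegative integers such that*
$$y'_{\pi_j(i)}\equiv y_i\pmod{q_j}\quad\text{for all }i,j,\qquad \max_i y'_i\le(2Q)^{2k}\max_i y_i.$$

**Proof.** The Beneš network [5] is a fixed arrangement of $2k-1$ stages, each with $\nu/2$ switches. A switch either passes its two inputs straight or exchanges them, and every permutation is realized by some setting of the switches. Choose such a setting for each $\pi_j$.

Replace a switch by the linear map $(y,\bar y)\mapsto(\alpha y+\bar\alpha\bar y,\ \bar\alpha y+\alpha\bar y)$ with integers $\alpha,\bar\alpha\in[0,Q)$. Choose them so that $(\alpha,\bar\alpha)\equiv(1,0)$ modulo $q_j$ if the switch is straight for $\pi_j$, and $(\alpha,\bar\alpha)\equiv(0,1)$ otherwise. Each stage multiplies the maximum by at most $2Q$. □

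A *literal* in Boolean variables $z_i$ is one of $z_i$, $1-z_i$, $0$, $1$. A *shape* $\Phi$ is a rooted tree in which every inner vertex has two children, together with a finite nonempty set $Z_e$ of literals for each leaf $e$. A *formula of shape $\Phi$* is obtained by choosing one literal from each $Z_e$ and reading each inner vertex as $\mathrm{NAND}(y,y')=1-yy'$.

A *task* consists of such a formula, an integer coefficient and an *address* in $\{1,\dots,K\}$. Its value is the coefficient times the value of the formula.

**Lemma 3.2** *Let $\Phi$ have $S$ leaves, and let $J\ge1$ tasks be given, with coefficients of absolute value at most an integer $H\ge1$. For a positive integer $m$, put $\Lambda=\log(2JHKSm\max_e|Z_e|)$. Then some $\rho$-network computes exactly, from the Boolean variables, the $K$ sums of the values of the tasks with a common address. It has*
$$O\Big(\Lambda^2\Big(\sum_e|Z_e|+\frac{SJ}{m}+SKm^2\Big)\Big)\ \text{weights and}\ \ O(\Lambda^2Sm)\ \text{layers},$$
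*with absolute implied constants.*

The term $\sum_e|Z_e|$ is not multiplied by $S$ or by $m$. This will be essential in Section 4.

**Proof.** Let $q_1,\dots,q_m$ be the first $m$ primes exceeding $2JH$. By Chebyshev's estimate, $\log Q=O(m\Lambda)$.

*Step 1: distributing the tasks.* Consider the following classes of tasks: for each address, the tasks with that address; and for each leaf $e$ and each $\ell\in Z_e$, the tasks that use $\ell$ at $e$. Assign the tasks to the $m$ lanes independently and uniformly at random. Put $\omega(k)=\lceil 6k/m+2\Lambda\rceil$.

A binomial variable $X$ satisfies $\Pr(X\ge t)\le2^{-t}$ for $t\ge6\,\mathbb EX$. So a class of size $k$ has more than $\omega(k)$ members in a given lane with probability at most $2^{-2\Lambda}$. There are at most $2^\Lambda$ pairs consisting of a class and a lane. We can therefore fix an assignment in which this never happens.

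For an address with $k$ tasks, reserve $\omega(k)$ registers. The total number of registers is $n=O(J/m+K\Lambda)$. Put each task in its lane of a register reserved for its address, so that every pair (register, lane) holds at most one task. Let $y^0$ be the constant vector with entries in $[0,Q)$ whose lanes contain the coefficients of their tasks, and $0$ where there is no task.

*Step 2: multiplying by a literal.* For each subtree $\Psi$ of $\Phi$, we construct a network $\mathcal M_\Psi$. Its inputs are the Boolean variables and a vector $y$ of $n$ nonnegative integers below a known bound. Its outputs are nonnegative integers satisfying
$$(\mathcal M_\Psi y)_i\equiv b_{ij}\,y_i\pmod{q_j}.\tag{1}$$
Here $b_{ij}\in\{0,1\}$ does not depend on $y$. If the pair $(i,j)$ holds a task, then $b_{ij}$ is the value of that task's subformula at $\Psi$.

Suppose first that $\Psi$ is a leaf $e$. For each $\ell\in Z_e$ used at $e$ by $k$ tasks, create $\omega(k)$ positions labelled $\ell$. Add positions labelled $0$ until their total number $\nu$ is a power of two and at least $n$. Then
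$$\nu=O\big(J/m+(K+|Z_e|)\Lambda\big),\qquad \log\nu=O(\Lambda).$$
Pad $y$ with zeros to length $\nu$. By Step 1, for each lane $j$ there is a permutation $\pi_j$ that sends every register holding a task in lane $j$ to a position labelled by that task's literal at $e$.

Apply Lemma 3.1 to these permutations. Next, multiply the number $u$ at each position by the label $\ell$ of that position. One rectifier suffices for this:
$$\ell u=\rho\big(u-U(1-\ell)\big)\qquad\text{if }0\le u\le U.$$
Finally, apply Lemma 3.1 to the inverse permutations. This gives (1) with $O(\nu\Lambda)$ weights and $O(\Lambda)$ layers. The bound on the entries grows by a factor $Q^{O(\Lambda)}$.

*Step 3: multiplying by a formula.* If the root of $\Psi$ has subtrees $\Psi'$ and $\Psi''$, put
$$\mathcal M_\Psi y=y+(Q-1)\,\mathcal M_{\Psi''}\mathcal M_{\Psi'}y.$$
In each lane this multiplies $y_i$ by $1-b'_{ij}b''_{ij}$, so (1) holds. It costs $O(n)$ further weights and one further factor $Q$ in the bound.

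Each leaf network is used exactly once. Hence $\mathcal M_\Phi$ has
$$O\Big(\Lambda\sum_e\big(J/m+(K+|Z_e|)\Lambda\big)\Big)$$
weights and $O(S\Lambda)$ layers. The entries of $\mathcal M_\Phi y^0$ are at most $Q^{O(S\Lambda)}=2^{O(Sm\Lambda^2)}$.

*Step 4: reading the sums.* For each address, add the entries of $\mathcal M_\Phi y^0$ in its registers, and add $JH$. Let $s_j$ be the sum of the values of the tasks with this address in lane $j$. The result is congruent to $JH+s_j$ modulo $q_j$, and $0\le JH+s_j<q_j$. So Lemma 2.1 recovers $s_j$ with $O(Sm\Lambda^2)$ weights and layers. Perform these $Km$ reductions in parallel, and add $s_1,\dots,s_m$ for each address. □

## 4 Digital networks

Fix a constant $\kappa$. For $B\ge2$, a *$B$-digit network* has a graph as in Section 2, with at most $P\le2^B$ weights. The weights are integers of absolute value at most $2^B$. Every node $u$ holds an integer $y_u\in[0,2^B)$, and at a non-input node
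$$y_u=\varphi_u(s_u),\qquad s_u=b_u+\sum_{v\to u}w_{uv}y_v.$$
Note that $|s_u|\le2^{3B}$. The maps $\varphi_u$ may differ from node to node. We require only that the digits of $\varphi_u(s)$ be computable from those of $s+2^{3B}$ by a Boolean circuit of depth at most $\kappa\log B$.

By a *literal of a node* we mean one of its digits, a negated digit, or a constant.

**Lemma 4.1** *There is a positive integer $a$, depending only on $\kappa$, with the following properties.*

*(i) If $\tau\ge B$ and the non-input node $u$ has fan-in at most $\tau$, then each literal of $u$ is computed by the complete NAND tree of depth $\lfloor a\log\tau\rfloor$, with literals of predecessors of $u$ at its leaves.*

*(ii) Each digit of $\varphi_u(s)$ is computed from the digits of $s+2^{3B}$ by a NAND formula with at most $B^a$ leaves.*

**Proof.** Modulo $2^{3B+2}$, the number $s_u+2^{3B}$ is a sum of at most $\tau B+1$ terms, each a constant or a constant times a digit. Its digits, and then those of $y_u$, can therefore be computed in depth $O(\log\tau)$. Replacing the gates by NAND gates changes the depth by a constant factor, and unfolding a circuit into a tree preserves the depth. The tree can be made complete by repeated use of $\ell=\mathrm{NAND}(1-\ell,1-\ell)$. The same argument gives (ii). □

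The next theorem is the discrete form of our main result. Lemma 3.2 imposes two opposing requirements on its proof. Reading out a sum is expensive when the formulas are large, so the fan-in above which a node is evaluated explicitly must grow from the inputs towards the output. Reading in a variable is expensive when the shape has many leaves at which it may occur, so within one formula the corresponding threshold must grow from the root towards the leaves. We use two nested sequences of thresholds.

**Theorem 4.2** *For $D\ge1$, put $\gamma=(a+6)^{D+1}(a+1)^{D(D+1)/2}$. Consider a $B$-digit network with $d$ inputs, $D$ hidden layers and at most $P\le 2^B$ weights. Let $R$ be an integer with $R\ge B$ and $R^\gamma\le P/d$. Then the output of the network is computed exactly from the digits of its inputs by a $\rho$-network with*
$$O(B^3P/R)\ \text{weights and}\ \ O(B^2R^{\gamma/2})\ \text{layers}.$$
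*The implied constants depend only on $D$ and $\kappa$.*

**Proof.** Define
$$T_0=R,\qquad T_j=T_{j-1}^{(a+6)(a+1)^{j-1}}\quad(1\le j\le D+1).$$
Then $T_j\le T_{D+1}=R^\gamma\le P/d$. Call a node of layer $j\ge1$ *heavy* if its fan-in exceeds $T_j$ or if it is the output. Layer $j$ has at most $P/T_j+1\le2P/T_j$ heavy nodes.

We compute the digits of the heavy nodes, one layer after another. Fix $j$, and suppose that this has been done for all lower layers. Put
$$t=T_{j-1},\qquad \tau_i=t^{(a+1)^{i-1}}\quad(1\le i\le j),\qquad \tau=\tau_j.$$
Thus $B\le R\le t\le\tau$ and $T_j=\tau^{a+6}$.

*The shape.* Let $Z_i$ consist of the constants, the literals of the inputs, and the literals of those nodes below layer $j$ whose fan-in exceeds $\tau_i$. Since $\tau_i\ge T_{j-1}$, these nodes are heavy, and their digits are already available. The set $Z_i$ is closed under negation, and
$$|Z_i|\le4B(P/\tau_i+d).\tag{2}$$

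Let $\Phi_j$ be a single leaf with the set $Z_j$. For $i=j-1,\dots,1$, let the root of $\Phi_i$ have two subtrees. The first is a single leaf with the set $Z_i$. The second is the complete tree of depth $\lfloor a\log\tau_i\rfloor$, with each leaf replaced by a copy of $\Phi_{i+1}$.

We claim that each literal $\ell$ of a node in layers $0,\dots,j-i$ is the value of some formula of shape $\Phi_i$. For $i=j$ this holds because $\ell\in Z_j$. Let $i<j$, and assume the claim for $i+1$.

- If $\ell\in Z_i$, put $1-\ell$ at the single leaf. Let the copies of $\Phi_{i+1}$ compute constants for which the complete tree has value $1$.
- If $\ell\notin Z_i$, then its node is not an input and has fan-in at most $\tau_i$. Put $1$ at the single leaf. By Lemma 4.1(i), the complete tree computes $1-\ell$ from literals of nodes in layers $0,\dots,j-i-1$. The copies of $\Phi_{i+1}$ supply these literals.

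In both cases the root has value $\ell$, which proves the claim.

The number of leaves of $\Phi_1$ that were introduced with the set $Z_i$ is at most
$$\prod_{l<i}\tau_l^{\,a}=t^{(a+1)^{i-1}-1}=\tau_i/t.$$
Hence $\Phi_1$ has $S\le2\tau/t\le\tau$ leaves. Using (2) and $d\le P/T_j\le P/\tau^2$, we obtain
$$\sum_e|Z_e|\le4B\Big(\frac{jP}{t}+Sd\Big)=O(BP/R).\tag{3}$$

*The tasks.* For each edge $v\to u$ entering a heavy node $u$ of layer $j$, and for each $0\le k<B$, form one task. Its address is $u$, its coefficient is $2^kw_{uv}$, and its formula, of shape $\Phi_1$, computes the $k$-th digit of $y_v$. The tasks with address $u$ sum to $s_u-b_u$.

Apply Lemma 3.2 with
$$J\le PB,\qquad H=2^{2B},\qquad K\le2P/T_j,\qquad m=\tau^2.$$
All these parameters are $2^{O(B)}$, so $\Lambda=O(B)$. Moreover,
$$\frac{SJ}{m}\le\frac{BP}{R},\qquad SKm^2\le\frac{2P\tau^5}{\tau^{a+6}}\le\frac{2P}{R}.$$
Together with (3), this shows that the sums $s_u$ are obtained with $O(B^3P/R)$ weights. The number of layers is $O(B^2\tau^3)=O(B^2R^{\gamma/2})$.

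*The activations.* For each heavy node $u$ of layer $j$, Lemma 2.1 gives the digits of $s_u+2^{3B}$. On Boolean values, $\mathrm{NAND}(y,y')=1-\rho(y+y'-1)$. So, by Lemma 4.1(ii), the digits of $y_u$ are obtained with $O(B^{a+1})$ weights and $O(B)$ layers. The total number of these weights is $O(KB^{a+1})=O(P/R)$.

After $D+1$ such stages we have the digits of the output, and hence its value. □

## 5 Compression of networks and improvement of rates

We now return to networks with real inputs and weights.

**Theorem 5.1** *Let $\sigma$ be digitizable, let $D\ge1$, and let $\psi$ be the rectifier or a Lipschitz sigmoidal. There are constants $c\in(0,1)$ and $C\ge1$, depending only on $\sigma$ and $D$, with the following property. Let $f\in N_\sigma(P,D;M)$ with $M\ge1$, let $0<\varepsilon\le1$, and put $\lambda=\log(2PM/\varepsilon)$. Suppose that*
$$C\lambda^C\le L\le P/d.$$

*(i) For every Borel probability measure $\mu$ on $\Omega$, there is $g\in N_\psi(PL^{-c},L)$ with $\|f-g\|_{L^2(\mu)}\le\varepsilon$.*

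*(ii) There is $g\in N_\psi(CdPL^{-c},L+Cd)$ with $\sup_\Omega|f-g|\le\varepsilon$.*

*One can take $c=2^{-C_0D^2}$, where $C_0$ depends only on $\sigma$.*

**Proof.** All constants in this proof depend only on $\sigma$ and $D$.

*Rounding.* By property (a) and induction over the layers, all weighted sums and all node values of the given network are bounded on $\Omega$ by $2^{C_1\lambda}$. Let $r=\lceil C_2\lambda\rceil$, with $C_2$ large.

Round the weights to multiples of $2^{-r}$. Replace $x$ by any $\tilde x\in\Omega$ whose coordinates are multiples of $2^{-r}$ within $2^{-r}$ of those of $x$. At each hidden unit, use the circuit from property (b) with parameter $2r$, and truncate the result to a multiple of $2^{-r}$. Truncate the output in the same way.

Let $e_j$ be the largest error in layers $0,\dots,j$, so that $e_0\le2^{-r}$. As long as $e_j\le1$, property (a) gives
$$e_{j+1}\le2^{C_3\lambda}(e_j+2^{-r}),$$
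with $C_3$ independent of $C_2$. If $C_2$ is large enough, all sums and values stay below $2^r$ in absolute value, and the output is within $\varepsilon/2$ of $f(x)$.

Multiply node values and edge weights by $2^r$ and biases by $2^{2r}$. Add $2^{2r}$ to the values of the non-input nodes, and compensate in the biases of their successors. The result is a $B$-digit network with $B=6r=O(\lambda)$. Its constant $\kappa$ depends only on $\sigma$, so the number $\gamma$ of Theorem 4.2 is $2^{O(D^2)}$, with an implied constant depending only on $\sigma$.

*Compression.* Put $c=1/(2\gamma)$ and $R=\lfloor L^{1/\gamma}\rfloor\ge L^{2c}/2$. Then $R^\gamma\le P/d$, and $R\ge B$ if $C$ is large. So Theorem 4.2 applies.

To supply the input digits, fix an integer $n\ge2$ and a shift $\xi\in\{0,1/n,\dots,(n-1)/n\}$. Apply Lemma 2.1, with $\eta=1/n$, to the numbers $2^rx_l+\xi$ for $l=1,\dots,d$. This uses $O(dB)=O(BP/R)$ weights, whatever the value of $n$. Call $x$ *good for $\xi$* if all $d$ fractional parts are at most $1-1/n$. For such $x$ we obtain the digits of $2^r\tilde x_l=\lfloor2^rx_l+\xi\rfloor$, and this $\tilde x$ is an admissible rounding of $x$.

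Finally, clip the output to $[-\|f\|_\infty,\|f\|_\infty]$. We have constructed a $\rho$-network $g_\xi$ with $|g_\xi(x)-f(x)|\le\varepsilon/2$ whenever $x$ is good for $\xi$. It has $O(\lambda^3PL^{-2c})$ weights and $O(\lambda^2L^{1/2})$ layers. If $C$ is large, the assumption $L\ge C\lambda^C$ makes these numbers at most $PL^{-c}/5$ and $L/2$, respectively.

*The exceptional inputs.* Each coordinate of $x$ violates the condition on the fractional part for at most one shift. Hence every $x$ is good for all but at most $d$ of the $n$ shifts.

For (i), it follows that for some $\xi$ the inputs that are not good have $\mu$-measure at most $d/n$. Then
$$\|f-g_\xi\|_{L^2(\mu)}\le\varepsilon/2+2\|f\|_\infty\sqrt{d/n},$$
which is less than $\varepsilon$ for large $n$.

For (ii), take $n=2d+1$. At each point, at least $d+1$ of the values $g_\xi(x)$ are within $\varepsilon/2$ of $f(x)$, and so is their median. The median is computed by odd-even transposition sorting with $O(d^2)$ weights and $O(d)$ layers, and $d^2\le dPL^{-c}$.

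This proves both statements for $\psi=\rho$, with error less than $\varepsilon$. Lemma 2.2 gives them for Lipschitz sigmoidals. □

Since Theorem 5.1 applies to each network separately, it improves rates on arbitrary sets.

**Corollary 5.2** *Let $\sigma,D,\psi$ and $c$ be as in Theorem 5.1. Let $Y$ be any subset of $L^2(\mu)$ or of $C(\Omega)$, and suppose that for some $\alpha,k>0$,*
$$\delta\big(Y,N_\sigma(P,D;P^k)\big)=O(P^{-\alpha}).$$
*Then, for every $0<\theta\le1$,*
$$\delta\big(Y,N_\psi(W,W^\theta)\big)=O\big(W^{-\alpha(1+c\theta)}\big).$$
*The constant $c$ is independent of $Y$, $d$, $\mu$, $\alpha$, $k$ and $\theta$. The constant implied in the last estimate may depend on them.*

**Proof.** Put $L=W^\theta/2$, $P=\lfloor WL^c/(Cd)\rfloor$, $M=P^k$ and $\varepsilon=P^{-\alpha}$. Then $\lambda=O(\log W)$. For large $W$ we have $C\lambda^C\le L\le P/d$ and $L+Cd\le W^\theta$. Approximate an element of $Y$ within $O(P^{-\alpha})$ by an element of $N_\sigma(P,D;M)$, and apply Theorem 5.1(ii) to the latter. □

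The set $Y$ may consist of a single function. Thus, if the best exponent with which deep networks approximate a function is positive and finite, then no bounded-depth networks with polynomially bounded weights and a digitizable activation function attain it. Corollary 5.2 also applies directly to existing constructions of bounded depth, such as that of Petersen and Voigtlaender [17] for piecewise smooth functions.

The situation considered in [13] is the special case of one hidden layer. Let $\mathcal B_d$ be the unit ball in variation with respect to half-spaces, that is, the closed absolutely convex hull in $L^2(\Omega)$ of their characteristic functions.

**Corollary 5.3** *There is an absolute constant $c_1>0$ such that, for every $d$ and every Lipschitz sigmoidal $\psi$,*
$$\delta\big(\mathcal B_d,N_\psi(W,W)\big)=O\big(W^{-1/2-c_1}\big),$$
*with an implied constant that may depend on $d$. In particular, for all large $d$, the exponent in terms of the total number of hidden units exceeds $\frac12+\frac1d$.*

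**Proof.** By the Maurey–Jones–Barron theorem [1, 11, 18], each $f\in\mathcal B_d$ is within $O(n^{-1/2})$ of a combination of $n$ characteristic functions of half-spaces whose coefficients have absolute sum at most $1$. Write each half-space as $\{u\ge0\}$, where $u=v\cdot x+b$, $|v|=1$ and $|b|\le\sqrt d+1$.

Its characteristic function differs from $\rho(nu+1)-\rho(nu)$ by at most $1$, and only on a slab of measure at most $\sqrt d/n$. So Corollary 5.2 applies with $\sigma=\rho$, $D=1$, $\alpha=\frac12$ and $\theta=1$. □

On Boolean inputs no rounding is needed, and the compression is exact.

**Corollary 5.4** *For each $D$ there are $c,C>0$ with the following property. Let $f:\{0,1\}^d\to\{0,1\}$ be computed by a threshold circuit with $D$ hidden layers and $P$ integer weights of absolute value at most $M\ge1$. If $P/d\ge C\log^C(2PM)$, then $f$ is computed exactly by a $\rho$-network with at most $P^{1-c}d^{\,c}$ weights.*

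**Proof.** The circuit is a $B$-digit network with $B=O(\log(2PM))$ and an absolute constant $\kappa$. Apply Theorem 4.2 with $R=\lfloor(P/d)^{1/\gamma}\rfloor$, and put $c=1/(2\gamma)$. □

We finish with a standard counting argument, which shows how far Theorem 5.1 could be improved. Bartlett et al. [2] proved that a fixed network graph with $W$ weights, $L\ge1$ hidden layers and a piecewise linear activation function has VC dimension $O(\min\{WL\log(2W),W^2\})$. The implied constant depends only on the number of pieces.

**Proposition 5.5** *Let $\psi$ be piecewise linear with finitely many pieces, let $d=1$, and let $\mu_n$ be the uniform measure on $\{1/n,\dots,1\}$. There is $c_2>0$ such that, for every $n$, some $f\in N_\rho(3n,1;4n)$ has the following property. If $g\in N_\psi(W,L)$, with integers $W,L\ge1$, and $\|f-g\|_{L^2(\mu_n)}<n^{-1/2}$, then*
$$WL\log(2W)\ge c_2n\qquad\text{and}\qquad W^2\ge c_2n.$$

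**Proof.** Every pattern of values $\pm1$ at the $n$ points is interpolated by an element of $N_\rho(3n,1;4n)$. A function $g$ as above has the same signs at these points.

Consider all graphs for which one of the two inequalities fails. Each satisfies $W\log(2W)<c_2n$, so there are at most $2^{O(c_2n)}$ of them. For small $c_2$, each has VC dimension at most $n/4$. By Sauer's lemma, each then realizes at most $\sum_{i\le n/4}\binom ni\le2^{0.82n}$ sign patterns. If $c_2$ is small enough, some pattern is realized by none of them. □

## 6 Discussion

We have shown that the advantage of depth is not confined to special functions or to smoothness classes. Every bounded-depth network with a digitizable activation function and polynomially bounded weights can be approximated with polynomially fewer weights, provided that its size exceeds the number of inputs by a polynomial factor. Some condition of the latter kind is necessary, since a network that depends on all $d$ inputs has at least $d$ weights.

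The saving uses both depth and precision, and in general both are needed. For piecewise linear units, Proposition 5.5 shows that a polynomial saving requires polynomially many layers. The same count shows that, if the weights are drawn from a fixed set of $2^b$ numbers, then some $f\in N_\rho(3n,1;4n)$ requires $W(b+\log(2W))$ to be at least a constant multiple of $n$. Our results concern the existence of approximating networks. They make no claim about training or numerical stability.

Three questions remain open. The first is the best value of $c$, and in particular whether it must tend to zero as $D$ grows.

The second is whether bounded depth is needed at all. Suppose that a $B$-digit network has $n$ non-input nodes and that its edges join only consecutive layers. Applying Lemma 3.2 to each layer, with a one-leaf shape and $m=\lceil(P/n)^{1/3}\rceil$, gives an exact simulation with $B^{O(1)}(d+n^{1/3}P^{2/3})$ weights at any depth. Among such networks, the difficult ones are therefore those that are both deep and sparse.

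The third is whether the polynomial bound on the weights of the given network can be removed. This parallels the question about unconstrained output weights raised in [16] and [13].
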